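# THE COST OF INVARIANCE IN ESTIMATING A MULTIVARIATE DENSITY AT A POINT

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and summary

Cacoullos [2] showed that kernel estimates of a smooth density $f$ on $\mathbb R^p$, computed from independent observations $X_1,\dots,X_n$, can have mean square error of order $n^{-4/(p+4)}$ at a point. He ended by recommending product kernels with one bandwidth for each coordinate, because they respect separate changes in the units of measurement. This requires the bandwidths to change with the units, whereas the error was calculated for bandwidths fixed in advance. We determine how much invariance is compatible with optimal accuracy when all estimates are allowed to compete.

Throughout, $p\ge2$ and $G$ is a closed subgroup of $GL_p(\mathbb R)$ with finitely many connected components. A Borel estimate $T(x)=T(x;X_1,\dots,X_n)$ is called *$G$-invariant* (equivariant, in current usage) if

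$$T(gx+b;\,gX_1+b,\dots,gX_n+b)=|\det g|^{-1}\,T(x;X_1,\dots,X_n) \tag{1.1}$$

for all $g\in G$ and $b\in\mathbb R^p$. The invariance recommended in [2] corresponds to the group of positive diagonal matrices.

Fix $\beta>0$ and let $k=\lceil\beta\rceil-1$. Let $\mathcal F=\mathcal F(L,M)$ be the class of densities on $\mathbb R^p$ which have $k$ derivatives along each coordinate direction and satisfy

$$f(y)\le M,\qquad |\partial_i^kf(y+ue_i)-\partial_i^kf(y)|\le L|u|^{\beta-k},\qquad i=1,\dots,p. \tag{1.2}$$

There is no condition on supports or moments. Put

$$R_n(G)=\inf_T\sup_{f\in\mathcal F}E_f[T(0)-f(0)]^2,\qquad \Lambda=\frac1M\Big(\frac LM\Big)^{p/\beta},$$

where $T$ runs over the $G$-invariant estimates. Any estimate of $f(0)$ can be extended by translation, so $R_n(\{I\})$ is the ordinary minimax risk. The number $\Lambda$ is, roughly, the greatest number of separate peaks of height $M$ that a density in $\mathcal F$ can have.

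Call a matrix a *shear* if all its eigenvalues have modulus one and it is not diagonalizable over $\mathbb C$. Let $G^1=\{g\in G:|\det g|=1\}$. A shear has unbounded powers, so $G$ is of exactly one of the following types.

| Type | Definition | Example | $\ell$ |
|---|---|---|---|
| I | $G^1$ is compact | rotations and a common change of scale | $1$ |
| II | $G^1$ is not compact, and $G$ contains no shear | separate changes of scale | $\log\log\Lambda$ |
| III | $G$ contains a shear | all invertible linear maps | $\log\Lambda$ |

Our main result (Theorems 3.1 and 3.2) is that

$$R_n(G)\asymp M^2\min\Big\{1,\Big(\frac{\Lambda\ell}{n}\Big)^{2\beta/(2\beta+p)}\Big\} \tag{1.3}$$

for all $n\ge1$ and all $L,M$ with $\Lambda\ge\Lambda_0$. The number $\Lambda_0$ and the implied constants depend only on $p,\beta,G$. For $\beta=2$ and $n\ge\Lambda\ell$, the right side equals

$$L^{2p/(p+4)}(M/n)^{4/(p+4)}\,\ell^{4/(p+4)}.$$

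The first two factors correspond to the error formula of [2], and the last is the cost of invariance. Thus even affine invariance leaves the rate in $n$ intact. However, the invariance recommended in [2] already loses an unbounded factor as $\Lambda$ grows. Enlarging that group by anything other than permutations and reflections of the coordinates raises $\log\log\Lambda$ to $\log\Lambda$ (Corollary 3.1).

In [2] smoothness is assumed only near the point of estimation. Section 4 treats the class in which (1.2) is required only on a fixed cube about $0$. There the usual rate is attainable if $\{g\in G:|\det g|\le1\}$ is bounded. For every other $G$, including the diagonal group, and at every sample size, no invariant estimate has smaller maximum risk than a constant guess.

The unrestricted minimax rate is classical; see Farrell [6]. Optimal invariant density estimates were considered by Wertz [13]. Chen and Cherapanamjeri [4] found a cost of affine invariance in a different problem, robust estimation of a mean. The closest work concerns estimation over unions of function classes; see Cai and Low [3]. In white noise, Klutchnikoff [9] found an iterated logarithm of the noise level for anisotropic Hölder classes of equal effective smoothness. Goldenshluger and Lepski [7] gave a rule for selection from a compact family of kernels. For product densities in the plane under an unknown rotation, Lepski and Rebelles [12] found a factor given by the logarithm of the number of separated rotations.

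An invariant estimate must instead serve all the images of $\mathcal F$ under $G$, and these may be arbitrarily distorted. The main point below is that the constraint $\int f=1$ lets the data reject distortions larger than a power of $\Lambda$, with suitable allowances for volume and for the height of $f$. This is why $\ell$ does not involve $n$. To our knowledge, (1.3) for types II and III and the impossibility result of Section 4 are new.

We borrow the use of convolved kernels from [7], the combination of pairwise estimates by a maximum of minima from Juditsky and Nemirovski [8], and the comparison of nested windows from Lepski [11]. The lower bound uses the customary second moment method for mixtures, as in [3] and [12].

## 2. Preliminary results

The letters $c,C$ denote positive constants depending only on $p,\beta,G$, which may change from line to line. We assume $\Lambda\ge16$, so that $\ell\ge1$. Dividing the observations by $(M/L)^{1/\beta}$ commutes with $G$ and preserves $\Lambda$ and $R_n(G)/M^2$. In the proofs we may therefore suppose that

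$$L=M=1/\Lambda .$$

Define

$$h=\min\{1,(\Lambda\ell/n)^{1/(2\beta+p)}\},\qquad t=h^\beta,\qquad \lambda=\ell/t\ge1 .$$

The right side of (1.3) is then $M^2t^2$. Also $1/n\le h\le1$, and

$$nMh^pt^2\le\ell,\quad\text{with equality if } n\ge\Lambda\ell. \tag{2.1}$$

Let $\|g\|$ be the operator norm, and let $\kappa(g)=\max(\|g\|,\|g^{-1}\|)$. The *cell* with center $H\in GL_p(\mathbb R)$ is $\{HU:\kappa(U)\le2\}$. Left translates of cells are cells, and every compact subset of $GL_p(\mathbb R)$ is covered by finitely many cells. For integers $j$, put

$$G_j=\{g\in G:2^j\le|\det g|<2^{j+1}\}.$$

**LEMMA 2.1.** *(a) For type I, each $G_j$ is covered by $C$ cells. For $R\ge16$, the set $\{g\in G:\kappa(g)\le R\}$ is covered by $(\log R)^C$ cells for type II, and by $R^C$ cells for every type.*

*(b) For types II and III there is $a\in G^1$ such that $\|a^m\|\ge cm$ for all $m\ge1$. For type III it can be chosen so that also $\|a^m\|\le Cm^p$.*

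PROOF. A maximal $1/(2R)$-separated subset of $\{\kappa\le R\}$ has at most $(1+4R^2)^{p^2}$ points. If $H$ is one of them and $\|g-H\|\le1/(2R)$, then $\|H^{-1}g-I\|\le1/2$, so $g$ lies in the cell of $H$. This gives the bound $R^C$. For type III, part (b) follows from the Jordan form of a shear.

Let $G^0$ be the identity component of $G$ and $\mathfrak g$ its Lie algebra. Suppose $G$ is of type I. If the trace vanishes on $\mathfrak g$, then $\log|\det|$ maps $G$ onto a finite subgroup of $\mathbb R$, so $G=G^1$. Otherwise choose $Y\in\mathfrak g$ of trace one. Then

$$\{g\in G:1/2\le|\det g|\le2\}=\{e^{uY}:|u|\le\log2\}\,G^1 .$$

In both cases the set on the left is compact. Each nonempty $G_j$ lies in a left translate of it, which proves (a) for type I.

Suppose $G$ is of type II. Then $\mathfrak g$ contains no nonzero nilpotent matrix, since the exponential of such a matrix is a shear. We use the following standard facts ([1], [10]).

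- There is a decomposition $\mathfrak g=\mathfrak s+\mathfrak r$, with $\mathfrak s$ semisimple and $\mathfrak r$ the radical.
- The ideal $[\mathfrak g,\mathfrak r]$ consists of nilpotent matrices.
- A noncompact real semisimple algebra of matrices contains a copy of $\mathfrak{sl}_2(\mathbb R)$, and hence a nonzero nilpotent matrix.
- A connected Lie group with compact semisimple Lie algebra is compact.

It follows that $\mathfrak r$ is central and that $G^0=\exp(\mathfrak r)G_{\mathfrak s}$, where $G_{\mathfrak s}$ is a compact group.

Triangularize $\mathfrak r$ over $\mathbb C$. Let $\chi:\mathfrak r\to\mathbb R^p$ be the linear map giving the real parts of the diagonal entries. If $\chi(Y)=0$, then $e^Y$ has eigenvalues of modulus one and is not a shear, so $\{e^{uY}:u\in\mathbb R\}$ is bounded. Applying this to a basis of $\ker\chi$ shows that $B=\exp(\ker\chi)G_{\mathfrak s}$ is a bounded group.

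Let $\mathfrak a$ be a complement of $\ker\chi$ in $\mathfrak r$, so that $\dim\mathfrak a\le p$. Every $g\in G$ has the form $\sigma e^Yb$, with $\sigma$ in a fixed finite set, $Y\in\mathfrak a$ and $b\in B$. If $\kappa(g)\le R$, then

$$\|Y\|\le C\max_i|\chi_i(Y)|\le C\log\kappa(e^Y)\le C\log R .$$

These $Y$ lie in $C(\log R)^p$ unit balls of $\mathfrak a$. Since $\mathfrak r$ is commutative, each ball and each $\sigma$ give a left translate of one fixed relatively compact set. This proves (a).

Finally, $G^1\cap G^0$ has finite index in $G^1$ and so is unbounded. It therefore contains some $e^Yb$ with $0\ne Y\in\mathfrak a$ and $b\in B$. As $|\det b|=1$, the entries of the nonzero vector $\chi(Y)$ sum to zero. Hence $a=e^Y$ belongs to $G^1$ and has spectral radius greater than one. ∎

Let $Q=[-1,1]^p$. Fix a product kernel $K(y)=\prod_iK_0(y_i)$, where $K_0$ is infinitely differentiable, is supported in $[-1,1]$, has integral one, and has vanishing moments of orders $1,\dots,pk$. Write $P_n$ for the empirical distribution and $P_f$ for the distribution with density $f$. Put

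$$K_g(y)=\frac{K((hg)^{-1}y)}{h^p|\det g|},\qquad \hat f_g=K_g*P_n,\qquad \xi_g=\hat f_g-K_g*f .$$

**LEMMA 2.2.** *(a) Let $\gamma=\min(\beta,1)$. There is a constant $C_0\ge1$ such that $|f(y)-f(y')|\le C_0M|y-y'|^\gamma$ for all $f\in\mathcal F$ and all $y,y'$.*

*(b) If $gQ\subset DQ$ for a number $D>0$, and (1.2) holds on $x+DhQ$, then $|K_g*f(x)-f(x)|\le CD^\beta Mt$.*

PROOF. For $\beta\le1$, part (a) follows by changing one coordinate at a time. For $\beta>1$, the Taylor polynomial of degree $k$ of $u\mapsto f(y+ue_i)$ is bounded by $2M$ on $[0,1]$. Its coefficients, among them $\partial_if(y)$, are therefore bounded by $CM$.

For (b), let $\Pi_i$ denote polynomial interpolation in the $i$th variable at $k+1$ equally spaced nodes of the cube. These operators are bounded in the supremum norm by a constant, and Taylor's formula gives $|f-\Pi_if|\le CM(Dh)^\beta$. By the identity

$$I-\Pi_1\cdots\Pi_p=\sum_i\Pi_1\cdots\Pi_{i-1}(I-\Pi_i),$$

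the function $f$ is within $CM(Dh)^\beta$ of a polynomial of degree at most $pk$ on the cube. Convolution with $K_g$ reproduces such polynomials. ∎

For probability measures, let $d(P,P')$ be the supremum of $|P(V)-P'(V)|$ over open ellipsoids $V$. Let $gP$ denote the image of $P$ under $g$. For $0<\varepsilon\le1$, put

$$\rho_j=2^{|j|+1}/\varepsilon,\qquad \Gamma_j=\Lambda\rho_j,\qquad v_j=\max(1,2^j).$$

The next lemma is where the total mass of a density enters.

**LEMMA 2.3.** *There are constants $b_0,b_1\ge1$ with the following property. Let $f\in\mathcal F$, $\varepsilon=M^{-1}\sup f$ and $g\in G_j$.*

*(a) If $\|g\|>\Gamma_j^{b_0}$, then $d(P_f,gP_{f'})\ge\Gamma_j^{-b_0}$ for every $f'\in\mathcal F$.*

*(b) If $\|g\|>(n\Gamma_j)^{b_1}$, then $P_f(z+phgQ)\le(n\Gamma_j)^{-p-3}$ for every $z$.*

PROOF. Let $q=1+p/\gamma$. By Lemma 2.2(a), there is an open ball $V$ of radius $(\varepsilon/4C_0)^{1/\gamma}\le1$ on which $f\ge\varepsilon M/2$. Put $m=\varepsilon M|V|=c\varepsilon^q/\Lambda$ and $P'=gP_{f'}$. Suppose that $d(P_f,P')\le m/4$. Then $P'(V)\ge m/4$.

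The density of $P'$ is $f'(g^{-1}y)/|\det g|$. A shift by $gu$ changes it by at most $\varepsilon M/8$ whenever

$$|u|\le\sigma:=(2^j\varepsilon/8C_0)^{1/\gamma}.$$

Thus every ball $V+gu$ with $|u|\le\sigma$ has $P'$-probability at least $m/8$. The centers include a segment of length $2\sigma\|g\|$, so at least $\sigma\|g\|$ of these balls are disjoint. Consequently $\|g\|\le8/(m\sigma)$. Both $8/(m\sigma)$ and $4/m$ are at most a fixed power of $\Gamma_j$, and (a) follows.

For (b), let $0<\alpha\le1$ and $r=(\alpha/2C_0)^{1/\gamma}$. A ball of radius $r$ centered in $\{f>\alpha M\}$ has probability at least $cM\alpha^q$. A maximal $2r$-separated subset of this set therefore has at most $C\Lambda\alpha^{-q}$ points. Hence the set meets every line in length at most $C\Lambda\alpha^{-q}$.

The parallelepiped $z+phgQ$ has volume at most $C\Gamma_j$ and an edge of length at least $\|g\|/n$. Integrating first in the direction of this edge gives

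$$P_f(z+phgQ)\le C\Gamma_j\big(\alpha+n\Lambda\alpha^{-q}/\|g\|\big).$$

Take $\alpha=(n\Gamma_j)^{-b_2}$ with a sufficiently large constant $b_2$, and then take $b_1$ sufficiently large. ∎

For a fixed point $z$, write

$$\eta_g=\Big|\sum_{i=1}^n\big\{K((hg)^{-1}(z-X_i))-EK((hg)^{-1}(z-X_i))\big\}\Big| .$$

When $n\ge\Lambda\ell$, (2.1) gives

$$|\xi_g(z)|=\frac{Mt}{|\det g|}\cdot\frac{\eta_g}{\lambda}. \tag{2.2}$$

**LEMMA 2.4.** *Let $n\ge\Lambda\ell$, and let $\mathcal C\subset G_j$ be covered by $N$ cells. Let $f$ be any density such that $f\le\varepsilon M$ on $z+6phgQ$ for every $g\in\mathcal C$. There is a constant $A_0$ such that, for $s\ge A_0v_j$,*

$$E\sup_{g\in\mathcal C}(\eta_g/\lambda-s)_+^2\le CN\rho_j^{-c\ell s/v_j}.$$

PROOF. The functions $K(U^{-1}y)$ with $\kappa(U)\le2$ are supported inside the cube $Q'=3\sqrt p\,Q$, and their derivatives of each order are uniformly bounded. Expand them in real trigonometric functions $\varphi_m$ on $Q'$, extended by zero, with $|\varphi_m|\le1$. Uniformly in $U$, the coefficients are bounded in absolute value by $C_1\omega_m$, where $\sum\omega_m=1$. On a cell with center $H$ which meets $\mathcal C$, it follows that

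$$\eta_g\le C_1\sum_m\omega_m|S_m|,$$

where $S_m$ is the centered sum of the variables $\varphi_m((hH)^{-1}(z-X_i))$.

For $g$ in this cell we have $HQ'\subset6pgQ$. After enlarging $C_1$, (2.1) therefore gives

$$nP_f(z+hHQ')\le\mu:=C_1\varepsilon2^j\lambda/t .$$

For $|y|\le1$ and $\theta>0$ we have $e^{\theta y}-1-\theta y\le e^\theta-1-\theta$. Hence $Ee^{\theta|S_m|}\le2\exp\{\mu(e^\theta-1-\theta)\}$. By Jensen's inequality and summation over the cells, $W=\sup_{\mathcal C}\eta_g$ satisfies

$$Ee^{\theta W/C_1}\le2N\exp\{\mu(e^\theta-1-\theta)\}.$$

Choose $u=\max(1,2^{-j})/\varepsilon$ and $\theta=t\log(1+u)$. Since $t\le1$,

$$e^\theta-1-\theta\le\theta(e^\theta-1)\le\theta tu .$$

The last exponent is thus at most $C_1\theta\lambda v_j$. Take $A_0=2C_1^2$ and use $y_+^2\le e^y$, to obtain

$$E(W/\lambda-s)_+^2\le2N\Big(\frac{C_1}{\theta\lambda}\Big)^2\exp\Big(-\frac{\theta\lambda s}{2C_1}\Big).$$

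Here $\theta\lambda=\ell\log(1+u)\ge\log2$. It remains to check that $v_j\log(1+u)\ge\frac12\log\rho_j$. For $j\le0$ this follows from $(1+\rho_j/2)^2\ge\rho_j$. For $j>0$ it follows from $2^j\log(1+1/\varepsilon)\ge\log(1/\varepsilon)+j\log2$. ∎

## 3. Mean square error of invariant estimates

**THEOREM 3.1.** (*Lower bound.*) *There are $c>0$ and $\Lambda_0$, depending only on $p,\beta,G$, such that for $\Lambda\ge\Lambda_0$ and all $n\ge1$,*

$$R_n(G)\ge cM^2\min\{1,(\Lambda\ell/n)^{2\beta/(2\beta+p)}\}.$$

PROOF. Fix a smooth, compactly supported density $\phi_0\le1$ which equals $1$ for $|y|\le1/4$. Fix also a smooth function $\phi$, supported in the unit ball $\mathbb B$, with $|\phi|\le1$, $\phi(0)=1$ and $\int\phi=0$. Let $c_0\le1/4$ be a small constant, specified below.

For type I take $N=1$ and $g_1=I$. For the other types take $g_i=a^{(i-1)N}$, $i=1,\dots,N$, with $a$ from Lemma 2.1(b) and

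$$N=\lfloor(\log\Lambda)^{1/3}\rfloor\ \text{ for type II},\qquad N=\lfloor\Lambda^{1/(4p^2)}\rfloor\ \text{ for type III}.$$

Then $\|g_i\|$ is at most $\|a\|^{N^2}$ for type II and at most $CN^{2p}$ for type III. If $\Lambda_0$ is large enough, we have in all three cases

$$1\le\|g_i\|\le c_0\Lambda^{1/p},\qquad \|g_i^{-1}g_m\|\ge cN\quad(i<m),\qquad \ell\le C\log(2N). \tag{3.1}$$

For $0<\delta\le1/4$, define

$$f_0(y)=\frac M4\,\phi_0\big((M/4)^{1/p}y\big),\qquad u_i(y)=\delta Mt\,\phi((hg_i)^{-1}y),\qquad f_i=f_0+u_i .$$

By (3.1), $f_0=M/4$ on the support of $u_i$, so all the $f_i$ are densities. If $X$ has density $f_i$, then $g_i^{-1}X$ has density

$$f_0(g_iy)+\delta Mh^\beta\phi(y/h).$$

This function is at most $M/2$, and its Hölder constant in (1.2) is at most $CM(c_0^\beta+\delta)$. It belongs to $\mathcal F$ if $c_0$ and $\delta$ are small, and then so does $f_0$. By (1.1), the mean square error at $0$ of an invariant estimate under any of $f_0,\dots,f_N$ is therefore at most its maximum over $\mathcal F$.

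For a matrix $U$, the set $\{y:|Uy|\le1\}$ lies in a slab of width $2/\|U\|$. Taking $U=g_i^{-1}g_m$ shows that $g_i\mathbb B\cap g_m\mathbb B$ has volume at most $C/N$ for $i\ne m$. By (2.1),

$$n\int\frac{u_i^2}{f_0}\le C\delta^2\ell,\qquad n\Big|\int\frac{u_iu_m}{f_0}\Big|\le\frac{C\delta^2\ell}{N}\quad(i\ne m).$$

Let $\mathbb P_0$ be the law of the sample under $f_0$, and let $\overline{\mathbb P}$ be the average of its laws under $f_1,\dots,f_N$. If $\delta$ is a sufficiently small constant, the last part of (3.1) gives

$$\int\Big(\frac{d\overline{\mathbb P}}{d\mathbb P_0}\Big)^2d\mathbb P_0=\frac1{N^2}\sum_{i,m}\Big(1+\int\frac{u_iu_m}{f_0}\Big)^n\le\frac{e^{C\delta^2\ell}}N+e^{C\delta^2\ell/N}\le4 .$$

For any estimate $T$, let $\mathcal E=\{T(0)\ge M/4+\delta Mt/2\}$. By the Schwarz inequality, $\overline{\mathbb P}(\mathcal E)\le2\mathbb P_0(\mathcal E)^{1/2}$. Thus either $\mathbb P_0(\mathcal E)\ge1/16$ or $\overline{\mathbb P}(\mathcal E^c)\ge1/2$. Now $f_0(0)=M/4$, while $f_i(0)=M/4+\delta Mt$ for $i\ge1$. Under one of these densities the mean square error is therefore at least $(\delta Mt)^2/64$. ∎

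We now construct an estimate which attains this bound. Put

$$\hat f_{g,g'}=(K_g+K_{g'}-K_g*K_{g'})*P_n .$$

This is symmetric in $g$ and $g'$, and it has small bias as soon as one of the two windows suits $f$. For a large constant $A$, put

$$w(g)=1+\sqrt n\,\inf_{f'\in\mathcal F}d(P_n,gP_{f'}),\qquad \pi(g)=A(1+\|K\|_1)\,\frac{Mt\,w(g)}{|\det g|}.$$

The penalty $\pi(g)$ is large if the window has small volume, or if no member of $\mathcal F$, transformed by $g$, fits the sample. Define

$$T_n(x)=\sup_{g\in G}\ \inf_{g'\in G}\ \big\{\hat f_{g,g'}(x)-\pi(g)+\pi(g')\big\}, \tag{3.2}$$

with infinite values replaced by $0$. If $n<\Lambda\ell$, take $T_n=0$ instead.

**THEOREM 3.2.** (*Attainment of the bound.*) *For $\Lambda\ge\Lambda_0$ and all $n\ge1$, the estimate $T_n$ is $G$-invariant, and*

$$\sup_{f\in\mathcal F}\ \sup_xE_f[T_n(x)-f(x)]^2\le CM^2\min\{1,(\Lambda\ell/n)^{2\beta/(2\beta+p)}\},$$

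*where $C$ depends only on $p,\beta,G$.*

PROOF. We may assume that $n\ge\Lambda\ell$.

*Invariance and measurability.* Apply a map $y\mapsto ay+b$, with $a\in G$, to $x$ and to the sample, and replace $g,g'$ by $ag,ag'$. The weights $w$ do not change, since $d$ is affinely invariant and $\mathcal F$ is closed under translation. Every term in (3.2) is divided by $|\det a|$. This proves (1.1).

Each $w(g)$ is a Borel function of the sample, because countably many ellipsoids and a countable $L_1$-dense subset of $\mathcal F$ suffice in its definition. As a function of $g$, it is an infimum of continuous functions and hence upper semicontinuous. Moreover, $\hat f_{g,g'}(x)$ is continuous in each index, uniformly in the other. Both extrema in (3.2) may therefore be taken over a countable dense subset of $G$, and $T_n$ is Borel.

*Reduction to ordinary kernel estimates.* Fix $f\in\mathcal F$. Taking $g'=I$ for an upper bound and $g=I$ for a lower bound gives

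$$|T_n(x)-f(x)|\le\pi(I)+\sup_g\big\{|\hat f_{g,I}(x)-f(x)|-\pi(g)\big\}.$$

Let $\Delta=K_I*f-f$. By Lemma 2.2(b), $|\Delta|\le CMt$ everywhere. We have

$$\hat f_{g,I}-f=(\Delta-K_g*\Delta)+\xi_I+\xi_g-K_I*\xi_g .$$

Define

$$S(z)=\sup_{g\in G}\Big(|\xi_g(z)|-\frac{AMt\,w(g)}{|\det g|}\Big)_+ ,$$

which is again a supremum over a countable set. The preceding displays give

$$|T_n(x)-f(x)|\le CMt+2\pi(I)+2S(x)+(|K_I|*S)(x). \tag{3.3}$$

Let $Z=\sqrt n\,d(P_n,P_f)$. Ellipsoids form a Vapnik–Chervonenkis class, so $EZ\le C$. The bounded differences inequality gives $P(Z>EZ+u)\le e^{-2u^2}$. (For both facts see [5], Chapters 2–4.) Hence

$$P(Z>u)\le Ce^{-u^2},\qquad u>0. \tag{3.4}$$

Since $w(I)\le1+Z$, we have $E\pi(I)^2\le CM^2t^2$. By (3.3) and Minkowski's inequality, it suffices to prove that $ES(z)^2\le CM^2t^2$ uniformly in $z$.

Fix $z$, and let $\varepsilon=M^{-1}\sup f$. By (2.2) and $w\ge1$,

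$$\frac{S(z)}{Mt}\le A+\sup_jY_j,\qquad Y_j=2^{-j}\sup_{g\in G_j}\big(\eta_g/\lambda-A\max\{v_j,w(g)\}\big)_+ .$$

We show that $\sum_jEY_j^2\le C$. Put $b=b_1(1+8b_0)$, and consider three ranges of $g$ which together cover $G_j$.

*First range: $\|g\|\le\Gamma_j^b$.* Since $\|g^{-1}\|\le\|g\|^{p-1}/|\det g|$, we have $\kappa(g)\le\Gamma_j^{bp}$. Also $\rho_j\ge2$ and

$$\log\Gamma_j\le(1+\log\rho_j)\log\Lambda .$$

For each of the three types, Lemma 2.1(a) now shows that this range is covered by $\rho_j^{C\ell}$ cells. By Lemma 2.4 with $s=Av_j$, its contribution to $EY_j^2$ is at most

$$C4^{|j|}\rho_j^{(C-cA)\ell},$$

where the constants do not depend on $A$. For $A$ sufficiently large this is at most $C2^{-|j|}$.

*Second range: $\Gamma_j^b<\|g\|\le(n\Gamma_j)^{b_1}$.* This range is empty unless $\Gamma_j^{8b_0}<n$. In that case $2^{|j|}\le n^{1/8}$ and $\kappa(g)\le n^C$, so $n^C$ cells cover the range. Lemma 2.3(a) and the triangle inequality give

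$$w(g)\ge n^{3/8}-Z .$$

On the event $Z\le n^{3/8}/2$, apply Lemma 2.4 with $s=A\max(v_j,n^{3/8}/2)$, for which $s/v_j\ge An^{1/4}/2$. On the complementary event, use (3.4) and the bound $\eta_g\le Cn$. The contribution to $EY_j^2$ is at most $Cn^C\exp(-cn^{1/4})$. Only $O(\log n)$ values of $j$ occur, so the sum of these contributions is bounded.

*Third range: $\|g\|>(n\Gamma_j)^{b_1}$.* With probability one, any $p$ of the vectors $X_i-z$ are linearly independent. Suppose that a window $z+hgQ$ from this range contains $p+1$ observations. Among them choose $p$ for which the determinant of the vectors $X_i-z$ is largest in absolute value. By Cramer's rule, the remaining observation lies in

$$\Pi=z+\Big\{\sum_iu_i(X_i-z):|u_i|\le1\Big\},$$

where the sum is over the chosen indices. Since $\Pi\subset z+phgQ$, Lemma 2.3(b) gives $P_f(\Pi)\le(n\Gamma_j)^{-p-3}$.

The set $\Pi$ is determined by the $p$ chosen observations. Conditioning on them and summing over all choices of indices, we find that the probability that some such window contains $p+1$ observations is at most $n^{p+1}(n\Gamma_j)^{-p-3}$.

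Outside this event, each window contains at most $p$ observations, and its expected count is at most one. Then $\eta_g\le(p+1)\|K\|_\infty\le A\lambda$ if $A$ is large, and the range contributes nothing. On the event we use $\eta_g\le Cn$. The contribution to $EY_j^2$ is thus at most $C4^{|j|}\Gamma_j^{-p-3}\le C2^{-|j|}$.

Summing over $j$ and over the three ranges completes the proof. ∎

The two theorems establish (1.3). They also determine how far the invariance of [2] can be extended at the same cost.

**COROLLARY 3.1.** *Suppose $G$ contains all positive diagonal matrices. If every element of $G$ permutes the coordinate axes, then (1.3) holds with $\ell=\log\log\Lambda$. Otherwise it holds with $\ell=\log\Lambda$.*

PROOF. The group $G^1$ is not compact. An invertible matrix which permutes the axes has a diagonal power, and so is diagonalizable. This gives the first assertion.

Suppose $\mathfrak g$ contains a nondiagonal matrix. Being stable under brackets with all diagonal matrices, it then contains a matrix unit $E_{im}$ with $i\ne m$, and $G$ contains the shear $I+E_{im}$. If instead $\mathfrak g$ is diagonal, then $G^0$ is the positive diagonal group. Since $G$ normalizes $G^0$, it permutes the axes. ∎

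*Remark 3.1.* Replace $L$ in (1.2) by constants $L_i$, one for each coordinate, and take the union of these classes over all choices with $\prod L_i=L^p$. This union is the image of $\mathcal F$ under the positive diagonal matrices of determinant one. The bound of Theorem 3.2 for the diagonal group holds on it by invariance, and it contains the densities used in Theorem 3.1. Its minimax risk among *all* estimates is therefore given by (1.3) with $\ell=\log\log\Lambda$.

*Remark 3.2.* The estimate (3.2) uses $\beta,L,M$, and we make no claim about computing it efficiently. The familiar choice of bandwidths proportional to the sample standard deviations cannot replace it. To see this, mix $f_0$ in equal parts with its translate by $(R,\dots,R)$. The mixture lies in $\mathcal F$. With probability $1-2^{1-n}$ both parts are sampled, and then that estimate tends to zero as $R\to\infty$. The density at $0$ remains at least $M/8$.

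## 4. Case of local smoothness

Fix $L,M,r>0$, and let $J=[-r,r]^p$. Let $\mathcal F_0$ be the class of densities which satisfy (1.2) on $J$, with no condition elsewhere. Let $R_n^0(G)$ be the minimax mean square error at $0$ over $\mathcal F_0$, among $G$-invariant estimates. Put

$$M_*=\sup\{f(0):f\in\mathcal F_0\}>0 .$$

The constant guess $M_*/2$ has maximum risk $M_*^2/4$.

**THEOREM 4.1.** (*Invariance and localization.*) *Let $G_-=\{g\in G:|\det g|\le1\}$.*

*(a) If $G_-$ is unbounded, then $R_n^0(G)\ge M_*^2/4$ for every $n$.*

*(b) If $G_-$ is bounded, then $R_n^0(G)\asymp n^{-2\beta/(2\beta+p)}$ as $n\to\infty$, with $L,M,r$ fixed.*

PROOF. (a) Let $T$ be invariant, with finite maximum risk $R$, and let $f\in\mathcal F_0$. Let $g$ run through a sequence in $G_-$ with $\|g\|\to\infty$. The set $V_g=g^{-1}(2J)$ lies in a slab of width $4r\sqrt p/\|g\|$. Since $P_f$ is tight and absolutely continuous, $P_f(V_g)\to0$.

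Choose a smooth function $\zeta$ with values in $[0,1]$ which equals $1$ on $J$ and vanishes outside $2J$. Define

$$f^{(g)}(y)=c_g^{-1}f(y)\{1-\zeta(gy)\},$$

where the normalizing constants satisfy $c_g\le1$ and $c_g\to1$. If $X$ has density $f^{(g)}$, then the density of $gX$ vanishes on $J$, and so belongs to $\mathcal F_0$. By (1.1),

$$E_{f^{(g)}}T(0)^2\le|\det g|^2R\le R .$$

Outside $V_g$ we have $f^{(g)}\ge f$. Therefore

$$E_f\big[T(0)^2\,\mathbf 1\{X_1,\dots,X_n\notin V_g\}\big]\le R .$$

The indicator tends to one in probability, so $E_fT(0)^2\le R$. Also $E_f[T(0)-f(0)]^2\le R$. The triangle inequality gives $f(0)\le2\sqrt R$, and (a) follows on taking the supremum over $f$.

(b) For small $M'$ we have $\mathcal F(L,M')\subset\mathcal F_0$, and Theorem 3.1 gives the lower bound.

For the upper bound, increase $L$ if necessary so that $\Lambda\ge16$, and normalize as in Section 2. The group is of type I, so $\ell=1$. Put $\pi(g)=AMt/|\det g|$ and

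$$T_n(x)=\sup_{g\in G}\ \inf_{u\in G_-}\big\{\hat f_{gu}(x)+\pi(gu)-2\pi(g)\big\},$$

with infinite values replaced by $0$. Invariance follows as before. The infimum is upper semicontinuous jointly in $g$, $x$ and the sample. Since $G$ is a countable union of compact sets, $T_n$ is Borel.

The sets $6phgQ$, $g\in G_-$, lie in a cube $ChQ$, which is contained in $J$ for large $n$. By Lemma 2.2(b), all the estimates $\hat f_g(0)$ with $g\in G_-$ then have bias at most $CMt$. Let

$$S=\sup_{g\in G_-}\big(|\xi_g(0)|-\pi(g)\big)_+ .$$

By (2.2) and Lemmas 2.1(a) and 2.4, with $\varepsilon=1$ and $A$ large,

$$ES^2\le CM^2t^2\sum_{j\le0}4^{|j|}\,2^{-cA(|j|+1)}\le CM^2t^2 .$$

To bound $T_n(0)$ below, take $g=I$. To bound it above, take $u=g^{-1}$ when $|\det g|\ge1$, and $u=I$ otherwise. These choices give

$$|T_n(0)-f(0)|\le CMt+2\pi(I)+S,$$

which proves (b). ∎

*Remark 4.1.* For types II and III, and in particular for separate changes of scale, the failure in (a) does not depend on unbounded or discontinuous densities. Let $\Lambda\ge\Lambda_0$. In the proof take $g\in G^1$, and take for $f$ the density $f_0$ of Section 3. Once $c_g\ge1/4$, every density used is infinitely differentiable, compactly supported and everywhere at most $M$. The maximum risk over such members of $\mathcal F_0$ is therefore at least $M^2/64$ for every $n$.

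Theorem 4.1 concerns maximum risk, and does not exclude convergence at each fixed density. It does separate the two invariance properties compared in [2]. Under local smoothness alone, invariance under a common change of scale is compatible with the optimal rate, whereas invariance under separate changes of scale is incompatible with consistency that is uniform over the class.
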